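# Online Merging of Equal-Covariance Gaussian Mixtures with Near-Optimal Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Online classifiers based on Gaussian mixtures try to save memory by keeping components in place of examples. We determine how much can be saved when every example is smoothed by the same Gaussian and the error ε is measured uniformly, relative to the peak of that Gaussian. Up to powers of log(1/ε), the number of components needed in dimension D is

$$\min\{\sqrt D/\varepsilon,\ \varepsilon^{-4/3}\}.$$

Any method that keeps a weighted subset of the examples needs order $\varepsilon^{-2}$ of them in high dimension. The exponent 4/3 is attained by a randomized, one-pass, polynomial-time merging rule. The lower bound allows arbitrary means and any covariances at least as wide as the kernel, so it covers merging by moment matching.

If only labels are wanted, signed weights do better. A Perceptron with $7/\rho$ components makes at most $2/\rho^2$ mistakes whenever some mixture classifier with the kernel's covariance has margin ρ in the same units. This second algorithm uses a global maximization and is not claimed to be efficient.

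**Keywords:** online classification, Gaussian mixture reduction, probability margin, budget algorithms, coresets

## 1. Introduction

A linear online classifier holds one vector, however long it runs. A kernel classifier (Aizerman et al., 1964) holds a growing list of examples, and pays for the list in both memory and prediction time.

The usual remedy is to keep only some of the examples. The Forgetron (Dekel et al., 2008), the Randomized Budget Perceptron (Cavallanti et al., 2007), the Projectron (Orabona et al., 2008) and the Ahpatron (Liao et al., 2023) all work this way.

For estimating class densities, the limits of selection are well understood. Phillips and Tai (2018a,b) showed that a Gaussian kernel density estimate is approximated within ε everywhere by a subset of about $\min\{\sqrt D/\varepsilon,\varepsilon^{-2}\}$ points, and that subsets cannot do better. Karnin and Liberty (2019) and Bozzai and Rothvoss (2023) give refinements, and Liberty et al. (2026) treat the analogous problem for attention. About $1/\varepsilon$ points suffice for a query fixed in advance (Dwivedi and Mackey, 2022), but that guarantee does not cover an instance chosen after the model is seen.

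Chi, He and Zhang (2011) took another route. Their algorithm NOCApm represents each class by a Gaussian mixture, absorbs examples into its components, and measures confidence by the difference of the class densities. They observed large savings and noted that the method may suffer in high dimension. Their mistake bound depends on the number of components created, which their analysis leaves dependent on the data. Merging is also standard in mixture reduction (Runnalls, 2007) and in support vector machines (Burges, 1996; Wang et al., 2012).

This raises a basic question. Can a mixture with movable components be much smaller than every subset of the examples, and can its size stay bounded as the dimension grows? We answer it for a common covariance. The worst-case sizes over all dimensions are as follows.

| Summary | Components for uniform error ε |
|---|---|
| Subset of the examples, any weights | $\Theta(\varepsilon^{-2})$ |
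| **Mixture with free means** | $\tilde\Theta(\varepsilon^{-4/3})$ |
| Signed sum with free means | $O(\varepsilon^{-1})$ |

The middle row is the main result. To our knowledge, no dimension-free bound below $\varepsilon^{-2}$ was known for nonnegative weights, and no lower bound above $\varepsilon^{-1}$ was known for free means. The last row follows from standard greedy approximation. We use it to obtain a budget Perceptron that needs quadratically fewer components than any method based on selection.

Section 2 defines the problem and the merging rule. Section 3 proves the bounds on memory and on mistakes. Section 4 discusses their scope. We report no experiments.

## 2. The Merging Algorithm

### 2.1. The Problem Setting

After a linear change of coordinates, the common covariance is the identity. Put

$$k(x,u)=e^{-|x-u|^2/2},\qquad f_P(u)=\int k(x,u)\,dP(x).$$

If P is a probability measure with m atoms, then $f_P$ is $(2\pi)^{D/2}$ times the density of a mixture of m unit-covariance Gaussians. A mixture with covariances $\Sigma_j\succeq I$ corresponds to $P=\sum_j\pi_j\mathcal N(\mu_j,\Sigma_j-I)$.

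Let $\mathcal H$ be the reproducing kernel Hilbert space of k, and let $\phi(x)=k(x,\cdot)$. Since $\|\phi(x)\|=1$, we have $\|f\|_\infty\le\|f\|$ for all $f\in\mathcal H$.

As in Chi et al. (2011), a *mixture classifier* has the discriminant

$$f=\sum_j z_j\pi_j\,k(\mu_j,\cdot),\qquad z_j\in\{-1,1\},\quad \pi_j\ge0,\quad\sum_j\pi_j=1. \tag{1}$$

Its margin on $(x,y)$ is $yf(x)$, and a margin of at most zero counts as a mistake. This is their probability margin in units of the peak density. It is not divided by the total density at x.

Let $m(\varepsilon,D)$ be the least m such that every probability measure P on $\mathbb R^D$ has a probability measure Q with at most m atoms and $\|f_P-f_Q\|_\infty\le\varepsilon$. Throughout, C and c are positive absolute constants that may change from line to line.

**Theorem 1 (Optimal size)** *For all D and all sufficiently small ε,*

$$m(\varepsilon,D)=\tilde\Theta\big(\min\{\sqrt D/\varepsilon,\ \varepsilon^{-4/3}\}\big),$$

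*where the hidden factors are constants and powers of $\log(1/\varepsilon)$.*

**Proof** The empirical measure $P_T$ of T independent draws from P satisfies $\mathbb E\|f_P-f_{P_T}\|^2\le1/T$. So some sample of size $\lceil4/\varepsilon^2\rceil$ has error at most $\varepsilon/2$. With a further error $\varepsilon/2$, Theorem 3 below reduces this sample to $\tilde O(\varepsilon^{-4/3})$ atoms, and the coreset theorem of Phillips and Tai (2018b) reduces it to $O(\sqrt{D\log(1/\varepsilon)}/\varepsilon)$ atoms. The lower bound is Theorem 4. ■

### 2.2. The Updating Rule

Fix a horizon T and $\varepsilon,\delta\in(0,1)$. Set

$$L=3+\ln(T/\delta),\quad r=6\sqrt L,\quad R=9L^{3/2},\quad \lambda=\lceil C_2L^8\varepsilon^{-2/3}\rceil,\quad\eta=C_1LR^2/\lambda .$$

Here $C_1$ is a large constant, and $C_2$ is a constant chosen large in terms of $C_1$. In particular, $\lambda/(L^2R^4)$ exceeds any constant that we need.

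The basic step deletes about half of a cluster and roughly doubles the remaining weights. Deletion disturbs the local means of the data. In the leading principal directions, a careful choice of the deleted points keeps this disturbance small. In the other directions, we repair it by moving the survivors.

**The step Merge.** The input is $s\le\min\{\lambda^2,T\}$ points with $|x_i|\le R$ and weights $w_i\in[2/3,1]$.

1. Let V be spanned by the eigenvectors of $\sum_ix_ix_i^\top$ with eigenvalue above λ. Write $x_i=p_i+q_i$ with $p_i\in V$ and $q_i\perp V$. Let Z be the matrix with rows $q_i$.
2. Put $\psi_i=w_ie^{-|q_i|^2/2}\phi(p_i)$, and let G be the Gram matrix of these vectors. Let Π be the orthogonal projector onto the eigenvectors of G with eigenvalue above λ.
3. Draw signs $\sigma\in\{-1,1\}^s$ by the Gram–Schmidt walk (Fact A below) on the vectors $(\psi_i,e_i)/\sqrt2$. Put $S=\operatorname{diag}(\sigma)$.
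4. Let $h_i$ be the rows of
$$M=-\Pi SZ-\eta Z. \tag{2}$$
Delete the points with $\sigma_i=-1$. Move each other point to $x_i+h_i$ and give it the weight
$$2w_i\exp\big((|q_i+h_i|^2-|q_i|^2)/2\big).$$
5. Carry out step 4 for both σ and −σ, and return the result with the smaller total weight.

The first term of (2) restores the local means. The second is a slight contraction, which keeps the total weight from growing.

To use Merge on a stream, we combine two standard devices: levels of increasing weight (Bentley and Saxe, 1980) and ball growing (Awerbuch, 1985). A component is on *level j* if its weight lies in $[(3/2)^j,(3/2)^{j+1})$.

**Algorithm 1** (one copy per class). For $t=1,\dots,T$:

1. Store $x_t$ with weight 1.
2. While some level j has at least $\lambda^2$ components, mark $\lambda^2$ of them and do the following.
   - Pick a marked point $x_0$. Find the least $i\ge0$ for which the ball $B(x_0,(i+1)r)$ contains at most twice as many marked points as $B(x_0,ir)$. The marked points of the smaller ball form a cluster. Unmark all points of the larger ball. Repeat until no marks remain.
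   - Apply Merge to each cluster, with the origin at its point $x_0$ and with weights measured in units of $(3/2)^{j+1}$.
3. To report the current mixture $Q_t$, divide the stored weights by t. Spread any missing mass equally over $\lceil4/\varepsilon\rceil$ collinear points with spacing 10.

## 3. Analysis

We use three published results. In them, g is a standard Gaussian vector.

**Fact A** (Bansal et al., 2018). Given vectors $v_i$ of norm at most one, the Gram–Schmidt walk returns in polynomial time random signs with $\mathbb E\exp\langle\theta,\sum_i\sigma_iv_i\rangle\le\exp(20|\theta|^2)$ for every θ.

**Fact B** (Talagrand's comparison inequality; see Vershynin, 2018, Section 8.6). Suppose $\mathbb E\exp\langle\theta,\sigma\rangle\le\exp(40|\theta|^2)$ for every θ. Then, for every seminorm F and $t\ge1$, we have $F(\sigma)\le Ct\,\mathbb EF(g)$ with probability at least $1-2e^{-t^2}$.

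**Fact C** (Tropp, 2015, Theorem 4.1.1). For $s\times s$ matrices $A_i$,

$$\mathbb E\Big\|\sum_ig_iA_i\Big\|\le\sqrt{2\ln(2s)}\,\max\Big\{\Big\|\sum_iA_iA_i^\top\Big\|,\Big\|\sum_iA_i^\top A_i\Big\|\Big\}^{1/2}.$$

### 3.1. Internal Memory: Upper Bound

**Lemma 2 (One merge)** *With probability at least $1-e^{-3L}$, Merge has the following properties.*

*(a) Each survivor moves by at most 1, and its weight grows by a factor of at least 1.8.*

*(b) The total weight does not increase.*

*(c) The function $\sum_iw_ik(x_i,\cdot)$ changes by at most $\Delta=CLR^3\sqrt\lambda$ at every point of $\mathbb R^D$.*

**Proof** *Deterministic estimates.* For a matrix A, write $\|A\|$ for its operator norm and $\|A\|_{\rm row}$ for its largest row norm. Rows may lie in a Hilbert space, since s rows span at most s dimensions. By construction,

$$\dim V\le sR^2/\lambda\le\lambda R^2,\qquad\|Z\|\le\sqrt\lambda,\qquad\|Z\|_{\rm row}\le R.$$

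Let Ψ have rows $\psi_i$. Then $\|\Psi\|_{\rm row}\le1$ and $\|\Psi\|\le\sqrt s\le\lambda$. Since Π commutes with G and $\Pi\preceq G/\lambda$,

$$\|(I-\Pi)\Psi\|\le\sqrt\lambda,\qquad\|(I-\Pi)\Psi\|_{\rm row}\le1,\qquad\|\Pi\|_{\rm row}\le\lambda^{-1/2}.$$

Let X have rows

$$\chi_i=\psi_i\otimes\bigoplus_{j\ge1}\frac{q_i^{\otimes j}}{(j+1)\sqrt{j!}}.$$

Since $\|\psi_i\|^2\le e^{-|q_i|^2}$, we have $\|X\|_{\rm row}\le1$. The matrix $XX^\top$ is the entrywise product of $ZZ^\top$ with the matrix whose entries are

$$G_{il}\sum_{j\ge1}\frac{\langle q_i,q_l\rangle^{j-1}}{(j+1)^2\,j!}.$$

The latter is positive semidefinite with diagonal at most one. As $ZZ^\top\preceq\lambda I$, the Schur product theorem gives $\|X\|\le\sqrt\lambda$.

*Random estimates.* By Fact A, both σ and $\sum_i\sigma_i\psi_i$ satisfy the hypothesis of Fact B. Take $t=2\sqrt L$ there and apply Fact C to rank-one matrices. For fixed A and B with s rows, this gives

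$$\|A^\top SB\|\le CL\big(\|A\|\,\|B\|_{\rm row}+\|A\|_{\rm row}\|B\|\big)$$

except with probability $2e^{-4L}$. We use four instances:

$$\begin{aligned}\|\Psi^\top(I-\Pi)SZ\|&\le CLR\sqrt\lambda, &\|X^\top SZ\|&\le CLR\sqrt\lambda,\\ \|\Psi^\top S\Pi\|&\le CL\sqrt\lambda, &\|\Pi SZ\|&\le CLR.\end{aligned}\tag{3}$$

Let $W=\operatorname{diag}(w_i)$. We have $\mathbb E\|\Pi\operatorname{diag}(g)Z\|_F^2=\sum_i\Pi_{ii}|q_i|^2\le\|Z\|_F^2/\lambda$, and the same bound holds with WZ in place of Z on the left. Two more uses of Fact B give

$$\|\Pi SZ\|_F^2,\ \|\Pi SWZ\|_F^2\le CL\|Z\|_F^2/\lambda. \tag{4}$$

The function $u'\mapsto\sum_i\sigma_i\psi_i(u')$ is s-Lipschitz, and each of its values is subgaussian with an absolute constant. The ball of radius 2R in V has a $1/s$-net of size at most $(1+4Rs)^{\lambda R^2}$. By a union bound, except with probability $2e^{-4L}$,

$$\sup_{u'\in V,\ |u'|\le2R}\Big|\sum_i\sigma_i\psi_i(u')\Big|\le CR\sqrt{L\lambda}. \tag{5}$$

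The total failure probability is at most $14e^{-4L}\le e^{-3L}$. Assume (3)–(5) from now on. They hold for −σ as well.

*Part (a).* Row i of $\Pi SZ$ equals $(\Pi e_i)^\top\Pi SZ$. So the choice of λ gives

$$|h_i|\le CLR\lambda^{-1/2}+\eta R\le\frac1{20R},\qquad\|M\|\le CLR\le\sqrt\lambda. \tag{6}$$

A surviving weight is multiplied by $2e^{t_i}$, where $t_i=\langle q_i,h_i\rangle+|h_i|^2/2$. Since $|t_i|\le2R|h_i|\le0.1$, part (a) follows.

*Part (b).* We have $e^{t_i}\le1+t_i+t_i^2\le1+\langle q_i,h_i\rangle+5R^2|h_i|^2$. The increase in total weight is therefore at most

$$\sum_i\sigma_iw_i+\langle(I+S)WZ,M\rangle_F+10R^2\|M\|_F^2.$$

Substitute (2), and use $\|M\|_F^2\le2\|\Pi SZ\|_F^2+2\eta^2\|Z\|_F^2$. The terms that are linear in σ are

$$\sum_i\sigma_iw_i-\langle WZ,\Pi SZ\rangle_F-\eta\langle SWZ,Z\rangle_F,$$

and their sum is nonpositive for one of σ and −σ. By (4) and $w_i\ge2/3$, the other terms total at most

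$$\|Z\|_F^2\Big(-\tfrac23\eta+\frac{CLR^2}{\lambda}+20R^2\eta^2\Big).$$

This constant C does not depend on $C_1$. The choices of $C_1$ and then $C_2$ make each of the last two summands at most $\eta/3$. Step 5 of Merge now gives (b).

*Part (c).* If $|u|>2R$, the old and new functions both lie in $[0,se^{-(R-1)^2/2}]\subset[0,1]$ at u. So assume $|u|\le2R$, and write $u=u'+v$ with $u'\in V$ and $v\perp V$. Put

$$b_i=e^{-|v|^2/2}\psi_i(u'),\qquad\alpha_i=\langle q_i,v\rangle,\qquad\beta_i=\langle h_i,v\rangle.$$

Component i contributes $b_ie^{\alpha_i}$ before the step and $(1+\sigma_i)b_ie^{\alpha_i+\beta_i}$ after it. The total change is $E_0+E_1+E_2+E_3$, where

$$\begin{aligned}E_0&=\sum_i\sigma_ib_i, & E_1&=\sum_ib_i\big(\sigma_i\alpha_i+(1+\sigma_i)\beta_i\big),\\ E_2&=\sum_i\sigma_ib_i(e^{\alpha_i}-1-\alpha_i), & E_3&=\sum_i(1+\sigma_i)b_i\big(e^{\alpha_i}(e^{\beta_i}-1)-\beta_i\big).\end{aligned}$$

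The term $E_0$ is bounded by (5).

For $E_1$, equation (2) gives

$$E_1=b^\top\big[(I-\Pi)SZ-S\Pi SZ-\eta(I+S)Z\big]v,\qquad b=e^{-|v|^2/2}\Psi\phi(u').$$

Since $|v|e^{-|v|^2/2}\le1$, the estimates (3) yield

$$|E_1|\le\|\Psi^\top(I-\Pi)SZ\|+\|\Psi^\top S\Pi\|\,\|\Pi SZ\|+2\eta\lambda^{3/2}\le CLR^3\sqrt\lambda.$$

For $E_2$, let

$$\zeta=\phi(u')\otimes e^{-|v|^2/2}\bigoplus_{j\ge1}\frac{v^{\otimes j}}{\sqrt{j!}}.$$

Then $\|\zeta\|\le1$ and $\alpha_i\langle\chi_i,\zeta\rangle=b_i(e^{\alpha_i}-1-\alpha_i)$. Hence $|E_2|\le|v|\,\|X^\top SZ\|\le CLR^2\sqrt\lambda$.

For $E_3$, note that $b_i$ and $b_ie^{\alpha_i}$ both lie in $[0,1]$, so $|b_ie^{\alpha_i}-b_i|\le|\alpha_i|$. Also $|\beta_i|\le0.1$ by (6). Therefore

$$\big|b_i\big(e^{\alpha_i}(e^{\beta_i}-1)-\beta_i\big)\big|=\big|(b_ie^{\alpha_i}-b_i)\beta_i+b_ie^{\alpha_i}(e^{\beta_i}-1-\beta_i)\big|\le|\alpha_i\beta_i|+\beta_i^2.$$

By Cauchy–Schwarz and (6),

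$$|E_3|\le2|v|^2\big(\|Z\|\,\|M\|+\|M\|^2\big)\le CLR^3\sqrt\lambda.\qquad■$$

**Theorem 3 (Online reduction)** *Let $x_1,\dots,x_T\in\mathbb R^D$ be any sequence, possibly chosen with knowledge of the algorithm's current state. Let $P_t$ be the empirical measure of its first t points. With probability at least $1-\delta$, Algorithm 1 never holds more than*

$$O\big(\varepsilon^{-4/3}L^{17}\big)$$

*components, and for every $t\le T$ it reports a probability measure $Q_t$ with $\|f_{P_t}-f_{Q_t}\|_\infty\le\varepsilon$. On this event the time per example is polynomial in D, $1/\varepsilon$ and L, with real arithmetic, exponentials and eigendecompositions taken as exact.*

**Proof** Consider one iteration of the while loop, on level j, and put $n=\lambda^2\le T$. The number of marked points in a growing ball can double at most $\log_2n$ times. Each cluster therefore has radius at most $r\log_2n\le R$, so Lemma 2 applies. The clusters contain at least $n/2$ points in total, and distinct clusters are more than r apart.

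As long as every call succeeds, survivors move to strictly higher levels and the total weight after t examples is at most t. There are then at most 4L levels. Each example takes part in at most one call per level, so there are at most 4LT calls. Lemma 2 holds conditionally on the past, and hence all calls succeed with probability at least $1-4LTe^{-3L}\ge1-\delta$.

After the while loop every level has fewer than n components, and merging never increases their number. This gives the memory bound. Each component can rise at most 4L times, which gives the time bound.

For the error, fix u. At most one cluster has a point within distance $r/2$ of u. In units of $(3/2)^{j+1}$, that cluster changes the stored function at u by at most Δ. All other clusters together change it by at most $ne^{-(r/2-1)^2/2}\le1$. The iteration removes weight at least $(n/2)(3/2)^j$ from level j. Its error is thus at most $3(\Delta+1)/n$ times the weight removed.

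The total weight on levels $0,\dots,j$ increases only when an example arrives. So the weight removed from level j by time t is at most t. Summing over levels and dividing by t bounds the merging error by

$$12L(\Delta+1)/n\le CL^{13/2}\lambda^{-3/2}\le\varepsilon/2.$$

The points added in step 3 have weight at most $\varepsilon/4$ each. Because of their spacing, they contribute at most $\varepsilon/2$ anywhere. ■

### 3.2. Internal Memory: Lower Bound

A free mean contains D real numbers, so counting parameters does not give the bound we need. We construct mixtures for which nonnegativity forces the means close to sparse 0–1 vectors. We then read the weights with a test function whose gradient vanishes at those vectors, so that small movements carry no information.

**Theorem 4** *Let ε be sufficiently small and put $\ell=\ln(1/\varepsilon)$. For every D there is a finitely supported probability measure P on $\mathbb R^D$ with the following property. If $Q=\sum_{j\le m}\pi_j\mathcal N(\mu_j,\Gamma_j)$, with $\pi_j\ge0$, $\sum_j\pi_j\le1$ and $\Gamma_j\succeq0$, satisfies $\|f_P-f_Q\|_\infty\le\varepsilon$, then*

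$$m\ge c\,\ell^{-16}\min\{\sqrt D/\varepsilon,\ \varepsilon^{-4/3}\}.$$

**Proof** We may work in any coordinate subspace. Restricting $f_Q$ to it amounts to multiplying Q by $e^{-|x^\perp|^2/2}$ and projecting. This keeps each component Gaussian and does not increase its weight.

If $D\le3$, work on a line and take $\lfloor1/(4\varepsilon)\rfloor$ equally weighted points very far apart. Components with standard deviation above $1/\varepsilon$ contribute at most ε in total. Every other component is negligible at all but one of the points. So each point needs its own component, which proves this case.

Now let $D\ge4$. For a small constant $c_0$, put

$$\Lambda=\frac{c_0}{\varepsilon\ell^{10}},\qquad d=\min\{\lfloor D/2\rfloor,\lfloor\Lambda^{2/3}\rfloor\},\qquad N=\lfloor\Lambda/d^{3/2}\rfloor,\qquad R_0=5\sqrt\ell.$$

Then $d\ge2$ and $N\ge1$. Work in $\mathbb R^{2d}$, and write its points as $\xi=(x,x')$ with $x,x'\in\mathbb R^d$.

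*The mixtures.* A random $d\times d$ sign matrix has expected norm $O(\sqrt d)$. So, for a suitable $C_0$, the set $\mathcal S$ of sign matrices with norm at most $C_0\sqrt d$ has at least $2^{d^2-1}$ elements. For $\sigma\in\mathcal S$, let $P_\sigma$ put mass $(1+\sigma_{ab})/(2d^2)$ at $(e_a,e_b)$ and the remaining mass at the origin. Let $\bar P_\sigma$ be the average of N translates of $P_\sigma$, spaced $7R_0$ apart along a line.

Suppose every $\bar P_\sigma$ has an approximation Q as in the statement with m components. We may assume $m\le\varepsilon^{-2}$. Fix σ and its Q. For some translate, at most $m/N$ of the means $\mu_j$ lie within $3R_0$ of its origin. Move that origin to zero and define

$$d\nu=Ne^{-|\xi|^2/2}\,dQ,\qquad d\nu_0=e^{-|\xi|^2/2}\,dP_\sigma.$$

*Step 1: moments.* For a unit vector u, let $F(t)=\int e^{t\langle\xi,u\rangle}d(\nu-\nu_0)$. The other translates are far away, so the approximation hypothesis gives $|F(t)|\le4N\varepsilon$ on $[-1,1]$.

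Since $a^{2j}e^{-a^2}\le j!$, the j-th Taylor coefficient of F has absolute value at most $2N/\sqrt{j!}$. Truncation at degree $\lceil C\ell\rceil$ therefore changes F by at most $N\varepsilon$ on $[-1,1]$. Markov's inequality states that $\|p'\|_\infty\le(\deg p)^2\|p\|_\infty$ on this interval for every polynomial p. Applying it up to four times and then polarizing, we obtain

$$\Big|\int\prod_{i=1}^j\langle\xi,u_i\rangle\,d(\nu-\nu_0)\Big|\le\theta:=CN\varepsilon\ell^8 \tag{7}$$

for $0\le j\le4$ and all unit vectors $u_i$. In particular, ν has mass at most 2.

Let $\omega(t)=t^2(1-t)^2$, and let $\Omega(\xi)$ be the sum of ω over the 2d coordinates of ξ. This function vanishes on the support of $\nu_0$, so (7) gives

$$\int\Omega\,d\nu\le8d\theta. \tag{8}$$

*Step 2: the test function.* Apply $q(t)=3t^2-2t^3$ to vectors coordinatewise. Let τ be any matrix with entries in $[-1,1]$ and $\|\tau\|\le C_0\sqrt d$. Define

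$$\begin{aligned}g(\xi)&=x^\top\tau\,q(x')+q(x)^\top\tau\,x'-x^\top\tau\,x'\\&=q(x)^\top\tau\,q(x')-(x-q(x))^\top\tau\,(x'-q(x')).\end{aligned}\tag{9}$$

In the first line, $x^\top\tau q(x')=\sum_b\langle x,\tau e_b\rangle\,q(x'_b)$ with $|\tau e_b|\le\sqrt d$. The other two terms have the same form. Hence (7) gives

$$\Big|\int g\,d(\nu-\nu_0)\Big|\le11d^{3/2}\theta. \tag{10}$$

Moreover, $g(e_a,e_b)=\tau_{ab}$ and $g(0)=0$, so

$$\int g\,d\nu_0=\frac1{2ed^2}\sum_{a,b}\tau_{ab}(1+\sigma_{ab}). \tag{11}$$

Let $[t]$ be the element of $\{0,1\}$ nearest to t, again applied coordinatewise, and put $\bar g(\xi)=[x]^\top\tau[x']$. For all real t,

$$|q(t)-[t]|\le8\omega(t),\qquad(t-q(t))^2=(1-2t)^2\omega(t).$$

Let $\mathcal B$ be the ball $|\xi|\le R_0$. On $\mathcal B$, the vector $[\xi]$ has $O(\ell)$ ones and $|q(x')|\le C\ell^{3/2}$. The second line of (9) then gives, on $\mathcal B$,

$$|g-\bar g|\le C\ell^{3/2}\sqrt d\;\Omega,\qquad|\bar g|\le C\ell^2.$$

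Outside $\mathcal B$ we have $|g|\le C\sqrt d\,|\xi|^4$, and the factor $e^{-|\xi|^2/2}$ in ν gives $\int_{\mathcal B^c}(1+|g|)\,d\nu\le\varepsilon^2$. Since ν is nonnegative, (8) implies

$$\Big|\int g\,d\nu-\int_{\mathcal B}\bar g\,d\nu\Big|\le C\ell^{3/2}d^{3/2}\theta+\varepsilon^2. \tag{12}$$

*Step 3: a short description of ν.* Completing the square gives $\nu=\sum_j\gamma_j\mathcal N(\mu_j',\Gamma_j')$ with $\gamma_j\ge0$, where

$$\Gamma_j'=I-(I+\Gamma_j)^{-1},\qquad\mu_j'=(I-\Gamma_j')\mu_j.$$

Let $\Omega_j$ be the mean of Ω under $\mathcal N(\mu_j',\Gamma_j')$. For a scalar $t\sim\mathcal N(a,s^2)$,

$$\mathbb E\,\omega(t)=(a-a^2-s^2)^2+s^2(1-2a)^2+2s^4.$$

If $|a-\frac12|<\frac14$, this exceeds $1/64$. Otherwise it is at least $s^2/4$. So if $\Omega_j<1/64$, every coordinate of $\mu_j'$ is at distance at least $1/4$ from $1/2$, and $\operatorname{tr}\Gamma_j'\le4\Omega_j<1/16$. By Chebyshev's inequality, a draw from this component is then within distance less than $1/4$ of $\mu_j'$, and has the same rounding, except with probability at most $64\Omega_j$.

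Call j *sharp* if $\Omega_j<1/64$ and $|\mu_j'|\le2R_0$. A sharp component has $|\mu_j|\le\frac{16}{15}|\mu_j'|\le3R_0$, so there are at most $m/N$ of them. A component that is not sharp gives $\mathcal B$ probability at most $64\Omega_j$. This is trivial if $\Omega_j\ge1/64$, and follows from the Chebyshev bound otherwise. Since $\sum_j\gamma_j\Omega_j\le8d\theta$ by (8),

$$\Big|\int_{\mathcal B}\bar g\,d\nu-\sum_{j\ \rm sharp}\gamma_j\,\bar g(\mu_j')\Big|\le C\ell^2(d\theta+\varepsilon^2). \tag{13}$$

For each sharp j, record the vector $[\mu_j']$, which has $O(\ell)$ ones, and the weight $\gamma_j$ rounded to a multiple of $\varepsilon^3$. This record does not depend on τ, and there are at most $2^{C\ell^2m/N}$ possible records. By (10), (12) and (13), the record determines the quantity (11) for every admissible τ, up to an error

$$C\ell^2d^{3/2}\theta+C\varepsilon\ell^2\le Cc_0+C\varepsilon\ell^2\le1/100.$$

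*Step 4: counting.* Suppose $\sigma,\sigma'\in\mathcal S$ have the same record and differ in h entries. The matrix $\tau=(\sigma-\sigma')/2$ is admissible. For this τ, the two values of (11) differ by $h/(ed^2)$, so $h\le ed^2/50<d^2/10$.

A Hamming ball of radius $d^2/10$ contains at most $2^{d^2/2}$ matrices. Therefore $C\ell^2m/N\ge d^2/2-1\ge d^2/4$, and

$$m\ge\frac{cNd^2}{\ell^2}\ge\frac{c\Lambda\sqrt d}{\ell^2}\ge c\,\ell^{-16}\min\{\sqrt D/\varepsilon,\ \varepsilon^{-4/3}\}.\qquad■$$

Replacing a group of unit-covariance components by one Gaussian with the same mean and covariance produces a covariance $\Sigma\succeq I$. So does keeping only the diagonal of Σ. Theorem 4 therefore applies to moment matching, however the groups are chosen.

### 3.3. Mistake Bounds

A classifier that keeps all of the first t examples as equally weighted components has discriminant and total density

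$$F_t=\frac1t\sum_{i\le t}y_ik(x_i,\cdot),\qquad p_t=\frac1t\sum_{i\le t}k(x_i,\cdot).$$

Run Algorithm 1 on each class, and weight the two outputs by the class frequencies. Call the resulting functions $\hat F_t$ and $\hat p_t$.

**Corollary 5** *With probability at least $1-2\delta$, the following hold for all $t\le T$ and all $(x,y)$. If $yF_t(x)>\varepsilon$, then $y\hat F_t(x)>0$. The differences of the two posterior class probabilities satisfy*

$$\Big|\frac{\hat F_t(x)}{\hat p_t(x)}-\frac{F_t(x)}{p_t(x)}\Big|\le\frac{2\varepsilon}{p_t(x)}.$$

**Proof** Theorem 3 gives $|\hat F_t-F_t|\le\varepsilon$ and $|\hat p_t-p_t|\le\varepsilon$ everywhere. Both claims follow, the second because $|\hat F_t|\le\hat p_t$. ■

If the class densities are not needed, positive and negative components may cancel, and Theorem 4 no longer applies. We then compete with every classifier of the form (1). The compression step below is the orthogonal greedy algorithm (DeVore and Temlyakov, 1996), used as a reduced-set method in the sense of Burges (1996).

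**Algorithm 2.** Fix $\rho\in(0,1]$, and put $U=1/\rho$ and $B=\lceil3U\rceil$. Start from $f=0$. On each mistake, add $y_tk(x_t,\cdot)$ to f. After every B-th mistake, compress f as follows.

1. Start with no centers, $f'=0$ and $h=f$.
2. While $2U\|h\|_\infty>\|h\|^2+B/2$, add a maximizer of $|h|$ to the centers. Let $f'$ be the orthogonal projection of f onto the span of their kernels, and put $h=f-f'$.
3. Replace f by $f'$.

**Theorem 6** *The hypothesis of Algorithm 2 never has more than $7/\rho$ components. For every sequence of examples, in any dimension, and every classifier $f^*$ of the form (1), the number of mistakes is at most*

$$\frac2{\rho^2}+\frac4\rho\sum_t\max\{0,\ \rho-y_tf^*(x_t)\}.$$

**Proof** Put $a=\|h\|^2+B/2$. Each pass of the loop lowers a by at least $\|h\|_\infty^2>a^2/(4U^2)$, and so raises $1/a$ by at least $1/(4U^2)$. Since $1/a\le2/B$, there are at most $8U^2/B\le8U/3$ passes. At most B components are added before the next compression, and $8U/3+B\le7U$.

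Let $g=Uf^*$, and consider the potential $\|f-g\|^2$. It starts at no more than $U^2$. A mistake changes it by

$$2y_tf(x_t)-2y_tg(x_t)+1\le-1+2U\max\{0,\rho-y_tf^*(x_t)\}.$$

In a compression, h is orthogonal to $f'$, and (1) gives $\langle h,g\rangle\le U\|h\|_\infty$. So the potential changes by

$$2\langle h,g\rangle-\|h\|^2\le2U\|h\|_\infty-\|h\|^2\le B/2.$$

Compressions thus add at most $1/2$ per mistake. The bound follows because the potential is nonnegative. ■

The same iteration gives the last row of the table in Section 1; compare Wenzel et al. (2023). For $f=f_P$ we have $\|h\|^2=\langle h,f_P\rangle\le\|h\|_\infty$, so $\|h\|^2\le1/j$ after j passes. One of the next j residuals then has $\|h\|_\infty\le1/j$.

The budget in Theorem 6 has the right order, and selection cannot match it. Part (b) below adapts the orthogonal-points argument of Dekel et al. (2008).

**Proposition 7** *Consider a deterministic learner whose discriminant is a linear combination of at most K functions $k(\mu,\cdot)$. In each case below, it can be forced to err on every round of a sequence on which some classifier (1) has margin ρ.*

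*(a) The centers are arbitrary and $K<\lfloor1/(2\rho)\rfloor$.*

*(b) The centers are observed instances, $K<n:=\lfloor1/(2e^2\rho^2)\rfloor$, and $D\ge2n$.*

**Proof** (a) Take $\lfloor1/(2\rho)\rfloor$ distant points on a line, with alternating labels. The equally weighted mixture centered at these points has margin at least ρ. On the line, the learner's discriminant is a positive function times a sum of K exponentials. It changes sign at most $K-1$ times, so it errs on one of the points.

(b) Label $e_1,\dots,e_{2n}$ by a sign vector y with n positive entries. Put components of weight $1/2$ and labels ±1 at $\pm y/\sqrt{2n}$. Their margin is $e^{-1}\sinh(1/\sqrt{2n})\ge\rho$. The learner's discriminant takes the same value at all the $e_i$ that are not centers, and both labels occur among them. ■

A similar example shows that reweighting does not improve the first row of the table. Let P be uniform on $e_1,\dots,e_{2n}$, and let Q use at most n of these points. Let v have entries $1/\sqrt n$ on n unused coordinates and zero elsewhere. Then $f_Q(v)=f_Q(-v)$, while $f_P(v)-f_P(-v)\ge1/(e\sqrt n)$.

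## 4. Conclusion and Discussion

For a common covariance and uniform error, keeping components in place of examples gives a provable saving, and the saving occurs in high dimension. Below dimension about $\varepsilon^{-2/3}$, selection is already optimal in the worst case, up to logarithms. Above it, the size of an optimal mixture stays at about $\varepsilon^{-4/3}$, while the size of an optimal subset continues to grow to $\varepsilon^{-2}$. When only labels matter, order $1/\rho$ signed components retain the Perceptron's mistake bound against mixture classifiers with margin ρ.

The error here is additive and relative to the peak of the kernel. It does not control total variation distance, and it controls posterior probabilities only where the total density is well above ε. The logarithmic factors are large and have not been optimized.

Two questions remain open. Theorem 4 does not cover components narrower than the kernel, and we do not know the optimal exponent when they are allowed. We also do not know whether the budget of Theorem 6 can be attained in polynomial time.

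## References

M. A. Aizerman, E. M. Braverman, and L. I. Rozonoer. Theoretical foundations of the potential function method in pattern recognition learning. *Automation and Remote Control*, 25:821–837, 1964.

B. Awerbuch. Complexity of network synchronization. *Journal of the ACM*, 32(4):804–823, 1985.

N. Bansal, D. Dadush, S. Garg, and S. Lovett. The Gram–Schmidt walk: A cure for the Banaszczyk blues. In *STOC*, 2018.

J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms*, 1(4):301–358, 1980.

R. Bozzai and T. Rothvoss. Stronger coreset bounds for kernel density estimators via chaining. arXiv:2310.08548, 2023.

C. J. C. Burges. Simplified support vector decision rules. In *ICML*, 1996.

G. Cavallanti, N. Cesa-Bianchi, and C. Gentile. Tracking the best hyperplane with a simple budget Perceptron. *Machine Learning*, 69:143–167, 2007.

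M. Chi, H. He, and W. Zhang. Nonlinear online classification algorithm with probability margin. In *ACML*, JMLR Proceedings 20:33–46, 2011.

O. Dekel, S. Shalev-Shwartz, and Y. Singer. The Forgetron: A kernel-based Perceptron on a budget. *SIAM Journal on Computing*, 37(5):1342–1372, 2008.

R. A. DeVore and V. N. Temlyakov. Some remarks on greedy algorithms. *Advances in Computational Mathematics*, 5:173–187, 1996.

R. Dwivedi and L. Mackey. Generalized kernel thinning. In *ICLR*, 2022.

Z. Karnin and E. Liberty. Discrepancy, coresets, and sketches in machine learning. In *COLT*, 2019.

Y. Liao, J. Li, S. Liao, Q. Hu, and J. Dang. Ahpatron: A new budgeted online kernel learning machine with tighter mistake bound. arXiv:2312.07032, 2023.

E. Liberty, A. Andoni, and E. Kleiner. Nearly optimal attention coresets. arXiv:2605.05602, 2026.

F. Orabona, J. Keshet, and B. Caputo. The Projectron: A bounded kernel-based Perceptron. In *ICML*, 2008.

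J. M. Phillips and W. M. Tai. Improved coresets for kernel density estimates. In *SODA*, 2018a. arXiv:1710.04325.

J. M. Phillips and W. M. Tai. Near-optimal coresets of kernel density estimates. In *SoCG*, 2018b. arXiv:1802.01751.

A. R. Runnalls. Kullback–Leibler approach to Gaussian mixture reduction. *IEEE Transactions on Aerospace and Electronic Systems*, 43(3):989–999, 2007.

J. A. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8(1–2):1–230, 2015.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

Z. Wang, K. Crammer, and S. Vucetic. Breaking the curse of kernelization: Budgeted stochastic gradient descent for large-scale SVM training. *Journal of Machine Learning Research*, 13:3103–3131, 2012.

T. Wenzel, G. Santin, and B. Haasdonk. Analysis of target data-dependent greedy kernel algorithms: Convergence rates for f-, f·P- and f/P-greedy. *Constructive Approximation*, 57:45–74, 2023.
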